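# Energy bounds for random linear programs over arbitrary recessive convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimum of a random linear function over a recessive convex set $K\subseteq\mathbb R^n_+$, where the coefficients are nonnegative and have a log-concave joint survival function. Lovász bounded its expectation from below by the energy of $K$, assuming that $K$ is a polyhedron and that the non-zero entries of the vertices of its blocker are at least 1.

We remove the assumption on $K$. Our bound depends only on $K$ and the means of the coefficients. It is never smaller than Lovász's bound where that applies, and it can be larger by a factor of order $n$. It is within a factor $4\ln(2n)$ of the best possible bound for every $K$, within a factor 2 if $K$ has 0-1 vertices, and exact if the blocker has 0-1 vertices too.

If the joint distribution itself is log-concave, we prove a second bound for every $K$. Up to an absolute constant, the expected minimum is at least its value for independent exponential coefficients with means $\sigma_i$, where $\sigma_i$ is the error in predicting the $i$-th coefficient linearly from the preceding ones.

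## 1 Introduction

Suppose that the edges of a graph have independent exponential lengths, and regard the mean of each length as a resistance. By a theorem of Lyons, Pemantle and Peres [12], the expected distance between two nodes is at least their effective resistance.

Lovász [11] found a geometric form of this inequality. A closed convex set $K\subseteq\mathbb R^n_+$ is *recessive* if $K+\mathbb R^n_+=K$. Its *blocker* is $K^*=\{z\ge0: z^{\mathsf T}x\ge1\text{ for all }x\in K\}$. Put

$$\mathcal L(K,c)=\inf_{x\in K}c^{\mathsf T}x,\qquad \mathcal E(K,c)=\min_{x\in K}\sum_i c_ix_i^2 .$$

The second quantity is the *energy* of $K$. Let $W\ge 0$ be a random vector with mean $w$ whose survival function $\mathsf P(W\ge t)$ is log-concave. Theorem 7 of [11] states that

$$\mathsf E\,\mathcal L(K,W)\ge\mathcal E(K,w)\tag{1}$$

under the following condition:

$(*)$ *$K$ is a polyhedron, and no vertex of $K^*$ has an entry strictly between 0 and 1.*

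Some condition is needed, because dilating $K$ changes the left side of (1) linearly and the right side quadratically.

We replace the energy by two quantities that scale linearly. Our main result (Theorem 6) is a lower bound for the same random vectors and for *every* recessive convex set. Under $(*)$ it implies (1) with no loss in the constant, and it may improve (1) by a factor of order $n$. For each $K$ and $w$ we construct a random vector showing that the bound is optimal up to a factor $4\ln(2n)$. This factor drops to 2 for all clutters, and to 1 for clutters with the Max-Flow-Min-Cut property. We also obtain a sharp inequality linking $K$ and $K^*$ that allows arbitrary dependence between the coefficients (Corollary 7).

For shortest paths, then, (1) cannot be improved without more information about $W$. Theorem 8 shows that the covariance matrix supplies such information when the distribution of $W$ is log-concave. It compares $W$ with independent exponential variables, for every $K$ and with an absolute constant. The gain over (1) can again be unbounded.

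Several ideas come from earlier work. One half of the lower bound in Theorem 6 is a modification of Lovász's argument. The other half uses only the marginal distributions, a method that goes back to Meilijson and Nádas [14]. The extremal vectors are common-shock models of the kind introduced by Marshall and Olkin [13]. For clutters, the description of the energy as a minimum expected overlap is known from the theory of discrete modulus [1].

Theorem 8 uses the solution of the slicing problem by Klartag and Lehec [10] to bound the probability that many coefficients are small. Frieze, Vempala and Vera [5] used density bounds in this way for down-monotone log-concave distributions. To pass from these probabilities to the expected optimum we need a weighted analogue of the minimum-weight theorem of Frankston, Kahn, Narayanan and Park [4]. Its combinatorial core, Lemma 9, adapts the fragment method of Park and Pham [16], Pham [17] and OpenAI [15], in the form given by Fischer and Person [3].

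## 2 Preliminaries: blockers and log-concavity

Recessive convex sets are assumed to be nonempty and different from $\mathbb R^n_+$. Then $K^*$ is again such a set, and $K^{**}=K$ [6]. We say that $K$ *has 0-1 vertices* if it is a polyhedron all of whose vertices lie in $\{0,1\}^n$. The function $\mathcal L(K,\cdot)$ is concave, nondecreasing, homogeneous and upper semicontinuous on $\mathbb R^n_+$.

Mean vectors $w$ are assumed positive, and $w^*=(1/w_1,\dots,1/w_n)$. We write $c\circ d$ for the coordinatewise product. Throughout, $\xi$ is a vector of independent exponential variables of mean 1, and $U$ is uniform on the unit cube.

We quote three results. The first two are Lemmas 2 and 9 of [11], the latter applied to a rescaled subvector.

**Lemma 1** *Every recessive convex set satisfies $\mathcal E(K,w)\,\mathcal E(K^*,w^*)=1$.*

**Lemma 2** *If $W\ge0$ has mean $w$ and a log-concave survival function, then for every non-zero $y\in\mathbb R^n_+$,*

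$$\mathsf E\min_{i:\,y_i>0}\frac{W_i}{y_i}\ \ge\ \Big(\sum_i\frac{y_i}{w_i}\Big)^{-1}.$$

The third is the theorem of Klartag and Lehec [10]. For the passage from convex bodies to densities, see [2, 9].

**Theorem 3** *There is an absolute constant $L$ such that every log-concave probability density $f$ on $\mathbb R^k$, with covariance matrix $\Sigma$, satisfies $\sup f\le L^k(\det\Sigma)^{-1/2}$.*

A log-concave distribution may be supported on an affine subspace. Its survival function and its marginals are log-concave, and it has a log-concave density if its covariance matrix is nonsingular.

## 3 Two homogeneous energies

By a *random point* of $K$ we mean a random vector $X$ taking finitely many values, all in $K$. Let $X'$ be an independent copy of $X$. Since $K$ is convex, $\mathcal E(K,w)$ is the minimum of $\sum_iw_i\mathsf E(X_iX_i')$ over all random points. Replacing the product by the geometric mean or by the minimum gives the *root energy* and the *overlap energy*:

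$$\mathcal R(K,w)=\inf_X\sum_iw_i\big(\mathsf E\sqrt{X_i}\big)^2,\qquad 
\mathcal A(K,w)=\inf_X\sum_iw_i\,\mathsf E\min\{X_i,X_i'\}.$$

Both are multiplied by $\lambda$ when $K$ is replaced by $\lambda K$. We shall use the identity

$$\mathsf E\min\{X_i,X'_i\}=\int_0^\infty\mathsf P(X_i>s)^2\,ds.\tag{2}$$

**Lemma 4** *Every recessive convex set satisfies*

$$\mathcal A(K,w)\le\mathcal R(K,w)\le2\ln(2n)\,\mathcal A(K,w)\tag{3}$$

*and*

$$\mathcal A(K,w)\,\mathcal A(K^*,w^*)\ge1.\tag{4}$$

*Proof.* The first inequality in (3) holds because $\min\{x,x'\}\le\sqrt{xx'}$.

For the second, let $M$ be the closure of the set of vectors $(\mathsf E\sqrt{X_i})_i$, where $X$ is a random point of $K$. Mixing random points shows that $M$ is convex. Replacing $X_i$ by $(\sqrt{X_i}+d_i)^2$, with $d\ge0$, shows that it is recessive. It avoids the origin, since $K$ has positive distance from the origin.

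By definition, $\mathcal E(M,w)=\mathcal R(K,w)=:\mathcal R$. So Lemma 1 gives $b\in M^*$ with $\sum_ib_i^2/w_i=1/\mathcal R$. In particular, $\sum_ib_i\sqrt{x_i}\ge1$ for all $x\in K$.

Put $g(y)=(\min\{y,1\}-\frac1{2n})_+$. Then $\sum_ig(b_i\sqrt{x_i})\ge1/2$ on $K$. For $b_i>0$ and any random point $X$, the Cauchy–Schwarz inequality and (2) give

$$\mathsf E\,g(b_i\sqrt{X_i})=\int_{(2nb_i)^{-2}}^{b_i^{-2}}\mathsf P(X_i>s)\frac{b_i\,ds}{2\sqrt s}
\le\Big(\frac{b_i^2\ln(2n)}2\,\mathsf E\min\{X_i,X_i'\}\Big)^{1/2}.$$

Summing over $i$ and using Cauchy–Schwarz again, we find

$$\frac14\le\frac{\ln(2n)}{2\mathcal R}\sum_iw_i\,\mathsf E\min\{X_i,X_i'\}.$$

This proves (3).

For (4), associate with numbers $x,z\ge0$ the functions $u_x(s)=\mathbf 1(s<x)$ and $v_z(s)=z\,\mathbf 1(sz<1)$ in $L^2(0,\infty)$. Direct integration gives

$$\langle u_x,u_{x'}\rangle=\min\{x,x'\},\qquad\langle v_z,v_{z'}\rangle=\min\{z,z'\},\qquad\langle u_x,v_z\rangle=\min\{xz,1\}.$$

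(These are the covariances of a Brownian motion and its time inversion.) Let $X$ and $Z$ be independent random points of $K$ and $K^*$. Since $X^{\mathsf T}Z\ge1$, we also have $\sum_i\min\{X_iZ_i,1\}\ge1$. Hence

$$1\le\sum_i\langle\mathsf Eu_{X_i},\mathsf Ev_{Z_i}\rangle\le\Big(\sum_iw_i\|\mathsf Eu_{X_i}\|^2\Big)^{1/2}\Big(\sum_i\frac1{w_i}\|\mathsf Ev_{Z_i}\|^2\Big)^{1/2}.$$

The squared norms equal $\mathsf E\min\{X_i,X_i'\}$ and $\mathsf E\min\{Z_i,Z_i'\}$. Taking infima proves (4). □

**Lemma 5** *(a) If $K$ satisfies $(*)$, then $1/\mathcal R(K^*,w^*)\ge\mathcal E(K,w)$.*

*(b) If $K$ has 0-1 vertices, then $\mathcal A(K,w)=\mathcal R(K,w)=\mathcal E(K,w)$.*

*Proof.* (a) Let $b$ attain $\mathcal E(K^*,w^*)$, and choose a random vertex $Z$ of $K^*$ with $\mathsf EZ\le b$. Condition $(*)$ gives $\sqrt{Z_i}\le Z_i$, so $\mathcal R(K^*,w^*)\le\mathcal E(K^*,w^*)$. Now use Lemma 1.

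(b) The same argument, applied to $K$, gives $\mathcal R(K,w)\le\mathcal E(K,w)$. Given a random point $X$ of $K$, choose a random vertex $V$ with $\mathsf E(V\mid X)\le X$. The minimum is concave and nondecreasing, so

$$\mathsf E\min\{X_i,X_i'\}\ge\mathsf E\min\{V_i,V_i'\}=(\mathsf EV_i)^2.$$

As $\mathsf EV\in K$, this shows that $\mathcal A(K,w)\ge\mathcal E(K,w)$. The first inequality in (3) completes the proof. □

## 4 The expected optimum

Let $\Phi(K,w)$ be the infimum of $\mathsf E\,\mathcal L(K,W)$ over all $W\ge0$ with mean $w$ and a log-concave survival function. This is the best lower bound that can be given for such vectors in terms of $K$ and $w$. Define

$$\mathcal B(K,w)=\max\Big\{\frac1{\mathcal R(K^*,w^*)},\ \frac12\mathcal A(K,w)\Big\}.$$

**Theorem 6** *Let $K\subseteq\mathbb R^n_+$ be any recessive convex set.*

*(a) If $W\ge0$ has mean $w$ and a log-concave survival function, then*

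$$\mathsf E\,\mathcal L(K,W)\ge\mathcal B(K,w).$$

*The bound $\mathsf E\,\mathcal L(K,W)\ge\frac12\mathcal A(K,w)$ only requires each $W_i$ to have a log-concave survival function.*

*(b) If $K$ satisfies $(*)$, then $\mathcal B(K,w)\ge\mathcal E(K,w)$.*

*(c) We have*

$$\mathcal B(K,w)\le\Phi(K,w)\le\mathcal R(K,w)\le4\ln(2n)\,\mathcal B(K,w).$$

*The factor $4\ln(2n)$ can be replaced by 2 if $K$ has 0-1 vertices, and by 1 if both $K$ and $K^*$ do.*

Combining the last assertion of (a) with (4) gives an inequality that is unchanged by dilations of $K$.

**Corollary 7** *Let $K$ be any recessive convex set. Let $W,W'\ge0$ have means $w$ and $w^*$, and suppose that each of their coordinates has a log-concave survival function. Then, whatever the dependence between the coordinates,*

$$\mathsf E\,\mathcal L(K,W)\cdot\mathsf E\,\mathcal L(K^*,W')\ge\frac14 .$$

Example 2 shows that the constant is best possible under these assumptions.

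For the next bound, define the *prediction errors* $\sigma_i\ge0$ of $W$ by

$$\sigma_i^2=\min_{a_1,\dots,a_{i-1}}\operatorname{Var}\Big(W_i-\sum_{j<i}a_jW_j\Big).$$

Any ordering of the coordinates may be used. If the coordinates are uncorrelated, then $\sigma_i$ is the standard deviation of $W_i$.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. If $W\ge0$ has a log-concave distribution with prediction errors $\sigma$, then for every recessive convex set $K$,*

$$\mathsf E\,\mathcal L(K,W)\ge c\,\mathsf E\,\mathcal L(K,\sigma\circ\xi).$$

The vector $\sigma\circ\xi$ is itself log-concave and has prediction errors $\sigma$. So Theorem 8 is optimal, apart from the value of $c$, for every $K$ and every $\sigma$. Both theorems are proved in section 6.

**Example 1** Let $n=2k$ and $w=\mathbb 1$. Let $K$ consist of the vectors $x\ge0$ in which any $k$ coordinates sum to at least 1. Its blocker has 0-1 vertices, so (1) applies. By symmetry it gives the bound $n/k^2=4/n$.

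Every point of $K$ has more than $k$ coordinates that are at least $1/k$. Thus a random point satisfies $\sum_i\mathsf P(X_i>s)\ge k$ for $s<1/k$, and hence $\sum_i\mathsf P(X_i>s)^2\ge k/2$. By (2), $\mathcal A(K,\mathbb 1)\ge1/2$, so Theorem 6 gives the bound $1/4$. This is the right order, since the point $\frac1k\mathbb 1$ has expected cost 2.

**Example 2** As in Example 5 of [11], arrange $n=k^2$ coordinates in a square, and let $K$ require every row sum to be at least 1. Then $K$ contains the incidence vectors of the columns, and $\mathcal L(K^*,W)$ is the smallest row sum of $W$. For $w=\mathbb 1$, both sets have energy 1.

Let $q=-\ln(1-1/k)$, and choose a column uniformly at random. Give its entries the exponential distribution of mean 1 conditioned to be below $q$, and give the other entries the same distribution conditioned to be above $q$. Each $W_i$ is then exponential with mean 1, and $\mathsf E\,\mathcal L(K,W)\le kq/2\to1/2$. A random row does the same for $K^*$. So the constant in Corollary 7 cannot be increased.

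Next, let all entries of a row equal one exponential variable of mean 1, independently for different rows. This distribution is log-concave, and $\mathsf E\,\mathcal L(K^*,W)=1$. On the other hand, $\mathsf E\,\mathcal L(K^*,\xi)\sim k$, as noted in [11]. For any log-concave $W$ with all $\sigma_i\ge\delta$, Theorem 8 therefore gives a bound of order $\delta k$.

## 5 A comparison lemma

Call a random vector $Y\ge0$ *spread* if

$$\mathsf P(Y_i\le z_i\text{ for all }i\in T)\le\prod_{i\in T}z_i$$

for every set $T$ of coordinates and all $z_i>0$. We show that a fixed multiple of such a vector dominates $U$ for all nondecreasing concave functions.

The first step is combinatorial. Let $\Omega$ be a finite set with weights $0<p_\omega\le1$, and let $\mathcal H$ be a family of linearly ordered subsets of $\Omega$. Write $p^T=\prod_{\omega\in T}p_\omega$. A *labeling* $a$ assigns a positive integer to each element of $\Omega$. It is *good* if some $H\in\mathcal H$ satisfies

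$$|I\cap\{a>j\}|\le8^{-j}|I|\qquad\text{for all $j\ge1$ and all initial segments $I$ of $H$},\tag{5}$$

and *bad* otherwise. Put $b_j=2^{j+6}$, and let $J$ be the random labeling with independent coordinates given by

$$\mathsf P(J_\omega\le j)=\min\{1,\ p_\omega(b_1+\dots+b_j)\}.$$

The proof of the next lemma is the recoloring argument of [3, 15, 17], adapted to unequal weights $p_\omega$.

**Lemma 9** *If $J$ is bad with probability at least $1/2$, then there is a family $\mathcal T$ of nonempty sets such that every $H\in\mathcal H$ contains a member of $\mathcal T$, and $\sum_{T\in\mathcal T}p^T\le2/5$.*

*Proof.* Write $\pi_\omega(j)=\mathsf P(J_\omega=j)$ and $\pi(a)=\mathsf P(J=a)$. Let $a$ be a bad labeling with $\pi(a)>0$. For a labeling $z\le a$, put $T=\{z<a\}$, $m_j=|T\cap\{z=j\}|$ and $t_j=m_1+\dots+m_j$. Say that $H'\in\mathcal H$ is a *witness* for $(z,m)$ if

$$|I\cap\{z>j\}|\le\Big(\tfrac18|I\cap\{z\ge j\}|-t_j\Big)_+\tag{6}$$

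for all $j\ge1$ and all initial segments $I$ of $H'$. If there is a witness, call $z$ a *repair* of $a$. For a repair, $T\ne\emptyset$, since otherwise (6) would imply (5).

Let $H\in\mathcal H$. The labeling that equals 1 on $H$ and $a$ elsewhere is a repair, with witness $H$. Among the repairs that agree with $a$ outside $H$, choose one with the largest sum of labels. Its set $T$ lies in $H$. Let $\mathcal T(a)$ be the family of sets obtained in this way as $H$ varies.

Now fix $(z,m)$ arising from some chosen repair, and fix one witness $H'$ for it. Consider any chosen pair $(a,z)$ with this $z$ and this $m$. We claim that *every $\omega\in T$ with $z_\omega=j$ is among the first $8t_j$ elements of $H'\cap\{z\ge j\}$*.

Suppose not, and raise $z_\omega$ to $j+1\le a_\omega$. Then $t_j$ drops by 1, and no other $t_l$ increases. At a level $l\ne j$, the left side of (6) is unchanged and the right side does not decrease. The same is true at level $j$ if $\omega\notin I$. If $\omega\in I$, then $|I\cap\{z\ge j\}|>8t_j$, so both sides at level $j$ increase by exactly 1. We have obtained a repair with a larger sum that differs from $a$ only within $T$. This contradiction proves the claim.

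Put $t=\sum_jm_j$. By the claim, $(z,m)$ leaves at most $\prod_j(8t)^{m_j}/m_j!$ possibilities for $T$. For $\omega\in T$ we have $z_\omega<a_\omega$, and so $\pi_\omega(z_\omega)=b_{z_\omega}p_\omega$. Therefore

$$\pi(a)\,p^T=\pi(z)\prod_jb_j^{-m_j}\prod_{\omega\in T}\pi_\omega(a_\omega).$$

Given $z$ and $T$, the labeling $a$ is determined by its values on $T$, and the last product sums to at most 1 over these values. We use $\sum_z\pi(z)=1$, the multinomial theorem, $\sum_j1/b_j=1/64$ and $t^t/t!\le e^{t-1}$ to get

$$\sum_{a\text{ bad}}\pi(a)\sum_{T\in\mathcal T(a)}p^T
\le\sum_{t\ge1}\ \sum_{m:\,\sum m_j=t}\ \prod_j\frac{(8t/b_j)^{m_j}}{m_j!}
=\sum_{t\ge1}\frac{(t/8)^t}{t!}\le\frac1{8-e}<\frac15.$$

The bad labelings have probability at least $1/2$, so one of the families $\mathcal T(a)$ has the required properties. □

**Lemma 10** *Let $Y$ be spread, and let $F:\mathbb R^n_+\to\mathbb R$ be nondecreasing, concave and upper semicontinuous. Then*

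$$\mathsf EF(U)\le\mathsf EF(2^{11}Y).$$

*Proof.* We first show that, in every dimension and for every recessive convex set $A$,

$$\mathsf P(U\in A)\ge\tfrac12\quad\Longrightarrow\quad\mathsf P(2^{11}Y\in A)\ge\tfrac12.\tag{7}$$

Choose $N$ with $n2^{-N-1}\le1/10$. Let $D$ be the set of vectors $y$ such that $2^{11}y\notin A$ and all $y_i>2^{-N-1}$. It suffices to prove that $\mathsf P(Y\in D)\le2/5$.

Take $\Omega=\{1,\dots,n\}\times\{1,\dots,N\}$ and $p_{(i,k)}=2^{-k}$. Let $y\in D$. Since $A^{**}=A$, we can choose $x\in A^*$ with $2^{11}x^{\mathsf T}y<1$. Define

$$H(y)=\{(i,k)\in\Omega:\ 2^{-k-1}<y_i\le2^{-k}\}.$$

This set has one element for each $i$ with $y_i\le1/2$. Give its element $(i,k)$ the weight $h_{(i,k)}=x_i2^{-k}\le2x_iy_i$, and order $H(y)$ by nonincreasing weight. Let $\mathcal H$ consist of these ordered sets.

From the random labeling $J$, form the independent variables

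$$V_i=\min\Big\{1,\ \min_k2^{\,7+2J_{(i,k)}-k}\Big\}.$$

For $0<u<1$,

$$\mathsf P(V_i\le u)\le\sum_{j\ge1}\ \sum_{k:\,2^{-k}\le u2^{-7-2j}}2^{j+6}2^{-k}\le\sum_{j\ge1}u2^{-j}=u.$$

Thus $V$ and $U$ can be coupled so that $V\ge U$, and hence $\mathsf P(V\in A)\ge1/2$.

Suppose that $J$ is good, with (5) holding for $H(y)$, and let $x$ and $h$ belong to this $y$. The weight function $h$ is a nonnegative combination of indicators of initial segments. By (5), the elements of $H(y)$ with label $j$ therefore carry at most a fraction $8^{1-j}$ of its weight. It follows that

$$x^{\mathsf T}V\le\sum_{i:\,y_i>1/2}x_i+\sum_{j\ge1}2^{7+2j}8^{1-j}\sum_{\omega\in H(y)}h_\omega\le2^{11}x^{\mathsf T}y<1,$$

so $V\notin A$. Consequently $J$ is bad with probability at least $1/2$.

Take the family $\mathcal T$ from Lemma 9, and discard members that lie in no $H(y)$. The elements of each remaining member have distinct first coordinates. If $Y\in D$, then for some $T\in\mathcal T$ we have $Y_i\le2^{-k}$ for all $(i,k)\in T$. Since $Y$ is spread, $\mathsf P(Y\in D)\le\sum_Tp^T\le2/5$. This proves (7).

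We finish by taking independent copies, a device used for Gaussian comparison by van Handel [7]. Suppose that $\mathsf EF(U)>s>\mathsf EF(2^{11}Y)$ for some $s$, and consider

$$A_r=\Big\{(y^1,\dots,y^r)\in(\mathbb R^n_+)^r:\ \frac1r\sum_lF(y^l)\ge s\Big\}.$$

This is a recessive convex set. By the law of large numbers, $r$ independent copies of $U$ lie in $A_r$ with probability tending to 1, and $r$ independent copies of $2^{11}Y$ lie in it with probability tending to 0. But independent copies of $Y$ together form a spread vector. This contradicts (7). □

## 6 Bounds on the expected optimum: proofs

### 6.1 Proof of Theorem 6

We begin with the first term of $\mathcal B$. Let $Z$ be a random point of $K^*$, equal to $z^j$ with probability $\alpha_j>0$. Put $b_i=\mathsf E\sqrt{Z_i}$ and

$$\lambda_j=\min_{i:\,z^j_i>0}\frac{W_i}{b_i\sqrt{z_i^j}}.$$

If $b_i>0$, then

$$\sum_j\alpha_j\lambda_jz_i^j\le\frac{W_i}{b_i}\sum_j\alpha_j\sqrt{z^j_i}=W_i.$$

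If $b_i=0$, the sum on the left vanishes. So $W\ge\sum_j\alpha_j\lambda_jz^j$. Since $x^{\mathsf T}z^j\ge1$ for $x\in K$, we get $\mathcal L(K,W)\ge\sum_j\alpha_j\lambda_j$. Lemma 2 and the convexity of $1/t$ now give

$$\mathsf E\,\mathcal L(K,W)\ge\sum_j\alpha_j\Big(\sum_i\frac{b_i\sqrt{z_i^j}}{w_i}\Big)^{-1}\ge\Big(\sum_i\frac{b_i^2}{w_i}\Big)^{-1}.$$

The supremum of the right side over $Z$ is $1/\mathcal R(K^*,w^*)$.

For the second term, assume only that each $S_i(t)=\mathsf P(W_i\ge t)$ is log-concave. As $S_i(0)=1$, we have $S_i(kt)\le S_i(t)^k$ for integers $k\ge1$. So $w_i\le t\sum_{k\ge0}S_i(t)^k$, which gives $\mathsf P(W_i<t)\le t/w_i$. For any event $G$ it follows that

$$\mathsf E(W_i\mathbf 1_G)\ge\int_0^\infty\Big(\mathsf P(G)-\frac t{w_i}\Big)_+dt=\frac{w_i}2\mathsf P(G)^2.$$

Let $X$ be a random point of $K$, depending on $W$ in any way. Take $G=\{X_i>s\}$, integrate over $s$ and sum over $i$. By (2),

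$$\mathsf E(W^{\mathsf T}X)\ge\tfrac12\mathcal A(K,w).$$

Choose a dense sequence $x^1,x^2,\dots$ in $K$, and let $X$ be the first cheapest point among $x^1,\dots,x^r$. As $r\to\infty$, its cost decreases to $\mathcal L(K,W)$ and is bounded by the integrable variable $W^{\mathsf T}x^1$. This proves (a). Part (b) is Lemma 5(a).

For (c), let $X$ be a random point of $K$, equal to $x^j$ with probability $\alpha_j>0$, and put $a_i=\mathsf E\sqrt{X_i}$. We may assume that all $x_i^j>0$, since adding $\varepsilon\mathbb 1$ to $X$ changes $\sum_iw_ia_i^2$ arbitrarily little. Let the $\eta_j$ be independent exponential variables with rates $\alpha_j$, and set

$$W_i=w_ia_i\min_j\frac{\eta_j}{\sqrt{x_i^j}}.$$

The minimum is exponential with rate $\sum_j\alpha_j\sqrt{x^j_i}=a_i$, so $\mathsf EW_i=w_i$. The survival function

$$\mathsf P(W\ge t)=\exp\Big(-\sum_j\alpha_j\max_i\frac{t_i\sqrt{x_i^j}}{w_ia_i}\Big)$$

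is log-concave.

Let $\ell$ be the index of the smallest $\eta_j$. Then $\mathsf P(\ell=j)=\alpha_j$, and $\eta_\ell$ has mean 1 and is independent of $\ell$. Evaluating the cost at $x^\ell$ gives

$$\mathsf E\,\mathcal L(K,W)\le\mathsf E\Big(\eta_\ell\sum_iw_ia_i\sqrt{x_i^\ell}\Big)=\sum_iw_ia_i^2.$$

Hence $\Phi(K,w)\le\mathcal R(K,w)$. By (3), $\mathcal R(K,w)\le4\ln(2n)\,\mathcal B(K,w)$.

If $K$ has 0-1 vertices, Lemma 5(b) gives $\mathcal R(K,w)=\mathcal A(K,w)\le2\mathcal B(K,w)$. If $K^*$ has 0-1 vertices too, Lemmas 1 and 5(b) give $\mathcal R(K,w)=1/\mathcal R(K^*,w^*)\le\mathcal B(K,w)$. □

### 6.2 Proof of Theorem 8

Let $P=\{i:\sigma_i>0\}$. We may assume that $P\neq\emptyset$. For a nonempty $T\subseteq P$, the determinant of the covariance matrix of $(W_i)_{i\in T}$ is the product of the squared prediction errors of this subvector. Using fewer predictors cannot decrease an error, so the determinant is at least $\prod_{i\in T}\sigma_i^2>0$.

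By Theorem 3, the subvector has a density bounded by $\prod_{i\in T}(L/\sigma_i)$. Hence the vector $Y=(LW_i/\sigma_i)_{i\in P}$ is spread. Apply Lemma 10 to $F(y)=\mathcal L(K,\sigma\circ y)$, which depends only on the coordinates in $P$. By monotonicity and homogeneity,

$$\mathsf E\,\mathcal L(K,\sigma\circ U)\le2^{11}L\ \mathsf E\,\mathcal L(K,W).$$

Finally, $\xi$ has the distribution of $\Gamma\circ U$, where the $\Gamma_i$ have density $te^{-t}$ and are independent of each other and of $U$. Since $\mathsf E\Gamma_i=2$, Jensen's inequality gives

$$\mathsf E\,\mathcal L(K,\sigma\circ\xi)\le2\,\mathsf E\,\mathcal L(K,\sigma\circ U).$$

The theorem follows with $c=2^{-12}/L$. □

## 7 Applications to clutters and networks

For a clutter $\mathcal H$, let $D(\mathcal H)$ be the smallest recessive convex set containing the incidence vectors of its edges. Then $\mathcal L(D(\mathcal H),W)$ is the least weight of an edge. In the terminology of [11], $\mathcal H$ has the *Max-Flow-Min-Cut property* if $D(\mathcal H)^*$ has 0-1 vertices. Inequality (1) applies to $D(\mathcal H)$ under this property. Theorem 6 and Lemma 5 cover all clutters.

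**Corollary 11** *For every clutter $\mathcal H$ and every $w>0$,*

$$\tfrac12\,\mathcal E(D(\mathcal H),w)\le\Phi(D(\mathcal H),w)\le\mathcal E(D(\mathcal H),w).$$

*Equality holds on the right if $\mathcal H$ has the Max-Flow-Min-Cut property.*

The constant $1/2$ is best possible, even for independent weights. Let $\mathcal H$ consist of all $k$-subsets of an $n$-set, and let $w=\mathbb 1$. The energy is $k^2/n$, while

$$\mathsf E\,\mathcal L(D(\mathcal H),\xi)=\sum_{j=1}^k\frac{k-j+1}{n-j+1}.$$

The ratio of this sum to the energy tends to $1/2$ when $k\to\infty$ and $k/n\to0$. For comparison, the bound for general clutters in [11, Corollary 11] is only $n/(n-k+1)^2$ here.

The paths between two nodes of a graph form a clutter with the Max-Flow-Min-Cut property, and its energy is the effective resistance [11]. So we obtain the following.

**Corollary 12** *Let $s,t$ be distinct nodes of a finite connected graph, and consider nonnegative random edge lengths with means $w_e$.*

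*(a) Over all lengths with a log-concave joint survival function, the infimum of the expected distance from $s$ to $t$ equals the effective resistance for the edge resistances $w_e$.*

*(b) If the lengths have a log-concave distribution with $\sigma_e\ge\delta w_e$ for all $e$, then the expected distance is at least $c\delta$ times its value for independent exponential lengths with means $w_e$.*

For instance, in the complete graph on $m$ nodes with $w=\mathbb 1$, the resistance is $2/m$. For independent exponential lengths the expected distance is asymptotic to $(\ln m)/m$ [8]. For fixed $\delta$, part (b) gives a lower bound of this larger order.

## 8 Concluding remarks

We have not determined $\Phi(K,w)$ up to an absolute constant for general $K$: the logarithmic gap in Theorem 6(c) remains. Nor do we know whether the constant $1/4$ in Corollary 7 can be replaced by 1 when both joint survival functions are log-concave.

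Theorem 8 assumes more about $W$ than Theorem 6, and it becomes weak when the prediction errors are much smaller than the means. Example 2 shows that $\sigma$ cannot simply be replaced by $w$. We made no attempt to optimize the constant $c$.
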